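# THE CHOICE OF BARRIER AND RELAXATION PARAMETERS IN INTERIOR POINT METHODS FOR MPCCs: EXPONENTIAL GAPS AND NP-HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Raghunathan and Biegler for mathematical programs with complementarity constraints (MPCCs) ties the relaxation parameter to the barrier parameter by $t=\chi\mu$. Its local convergence theory holds for every $\chi>0$. We show that globally this choice can decide between polynomially and exponentially many iterations, and that making it well is intractable. Our examples are linear MPCCs whose feasible set is a half-line and whose barrier problems each have exactly one KKT point. The lower bounds cover line search methods that satisfy the linearized relaxed complementarity constraints, keep the variables nonnegative, and keep $t$ and the constraint violation below a bound fixed in advance. It is NP-hard to distinguish problems that full Newton steps solve in polynomially many iterations for some $\chi\in(1,2)$ from problems on which every such method, from the same starting point, needs exponentially many. On other problems every fixed ratio is exponentially slow, although Newton steps along another schedule, with the multipliers rescaled when the ratio changes, are polynomial. The upper bounds assume exact arithmetic.

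**Key words.** Barrier method, MPECs, Complementarity, Iteration complexity, Lower bounds.

**AMS subject classifications.** 90C33, 90C51, 90C60.

## 1. Introduction.

We study interior point methods for the MPCC

$$\min_{x,w,y}\ f(x,w,y)\quad\text{s.t.}\quad h(x,w,y)=0,\quad x\ge0,\quad 0\le w\perp y\ge0. \tag{1.1}$$

Relaxing the complementarity constraints to $w_iy_i\le t$, as proposed by Scholtes [15], and adding slacks and a barrier gives

$$\min_{z=(x,w,y,s)>0}\ f-\mu\sum_j\ln z_j\quad\text{s.t.}\quad c(z;t):=\begin{bmatrix}h(x,w,y)\\ Wy+s-te\end{bmatrix}=0. \tag{1.2}$$

There are two parameters, so an algorithm must select a *schedule*, that is, a route to the origin of the $(\mu,t)$ plane.

Raghunathan and Biegler [14] take $t=\chi\mu$. They show that this keeps the relevant multipliers away from zero, and they prove local quadratic convergence for every $\chi>0$ under regularity assumptions. They also compare several ratios and the rule $t=\mu^{0.9}$ numerically, and leave global convergence open. Related methods are due to Liu and Sun [11], DeMiguel *et al.* [6] and Leyffer *et al.* [10]. Haeser *et al.* [7] give further reasons for reducing infeasibility and complementarity at the same rate. The recent solver of Pozharskiy *et al.* [13] extends [14] by adjusting $\mu$ and $t$ independently and nonmonotonically. This raises two questions. How much can be lost by fixing the ratio? Can a good ratio, or a good schedule, be found efficiently?

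The negative results known to us do not compare schedules. Wächter and Biegler [17] and Leyffer [9] exhibit failures of convergence. Allamigeon *et al.* [1, 3] prove exponential lower bounds for following the central path of a linear program, with data of exponential bit size. The hardness of solving MPCCs does not answer the questions either, since it says nothing about problems with a single stationary point.

We answer both questions on linear MPCCs of polynomial bit size that are themselves trivial. The feasible set is a half-line on which MPCC-LICQ and $w+y>0$ hold. Every barrier problem has one KKT point, which is its global minimizer. The lower bounds concern *admissible runs* (Definition 2.1): line search iterations that satisfy the linearization of $Wy+s=te$, stay nonnegative, and keep $t$ and the constraint violation below a given bound. We prove the following.

1. It is NP-hard to decide whether some $\chi\in(1,2)$ gives polynomially many full Newton steps, or every admissible run from the same starting point has exponentially many steps. Unless P = NP, no polynomial time method that generates admissible runs solves all the problems of the first kind (Theorem 5.1, Corollary 5.2).
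2. Any staircase in the $(\mu,t)$ plane is, up to a factor of two and above its lowest level, the only efficient route for some problem (Theorem 5.3). Hence every fixed ratio can be exponentially worse than the best schedule. For runs that follow their schedule to within a given factor, so can every power law and every schedule that never increases $t$ (Corollaries 5.4 and 5.5). Here the fast method rescales the multipliers whenever $t/\mu$ changes.

Several tools are borrowed. Counting line segments to bound iterations is the method of [1, 2, 3]. Exponentially long parametric paths go back to Murty [12]. We generate ours by writing the iterated tent map with positive parts, as in Telgarsky [16]. Extracting bits from one real input is a device of Bartlett *et al.* [4]. Our reduced Newton equations are the usual ones for linear complementarity problems [8]. The first result is an interior point analogue of the hardness of finding short monotone paths for the simplex method [5]. The new ingredient is that the constraints can read both $\mu$ and $t$, and that Newton's method preserves this reading exactly. This lets us prescribe which schedules are cheap.

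In §2 we define the class of methods and construct the problems. The Newton iteration is analyzed in §3, and upper and lower iteration bounds are derived in §4. The main results are proved in §5, and §6 discusses their scope.

**Notation.** Subscripts denote components and superscripts denote iterates. We write $W=\mathrm{diag}(w)$, and similarly for other vectors. The vector of ones is $e$, the maximum norm is $\|\cdot\|$, and $v_+=\max(v,0)$ componentwise. Throughout, $\delta:=10^{-3}$, and the constants in $\mathcal O(\cdot)$ are absolute. Newton steps are computed in exact arithmetic.

## 2. Preliminaries.

Let $\mathcal L=f+\lambda_c^Tc-\lambda_z^Tz$, where $\lambda_c=(\lambda_h,\lambda_{cc})$ and $\lambda_z=(\lambda_x,\lambda_w,\lambda_y,\lambda_s)$. The primal-dual Newton step for (1.2) solves

$$\begin{bmatrix}\nabla_{zz}\mathcal L&\nabla_zc&-I\\ \nabla_zc^T&0&0\\ \Lambda_z&0&Z\end{bmatrix}\begin{pmatrix}dz\\ d\lambda_c\\ d\lambda_z\end{pmatrix}=-\begin{pmatrix}\nabla_z\mathcal L\\ c(z;t)\\ Z\lambda_z-\mu e\end{pmatrix}. \tag{2.1}$$

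We measure the error as in the termination test of [14], by

$$\mathrm{err}(z,\lambda):=\|(\nabla_z\mathcal L,\ c(z;0),\ Z\lambda_z)\|.$$

Fix an integer $\theta\ge2$.

**DEFINITION 2.1 (Admissible run).** *A sequence $z^{k+1}=z^k+\alpha^kdz^k$ with $\alpha^k\in(0,1]$ is an admissible run if for all $k$*

(R1) *$Y^kdw^k+W^kdy^k+ds^k=\tau^k-W^ky^k-s^k$ for some vector $0\le\tau^k\le\theta e$;*

(R2) *$z^k\ge0$ and $\|c(z^k;0)\|\le\theta$.*

*Its path is the polygonal curve through the iterates.*

For $t\le\theta$, condition (R1) holds for (2.1), for the stabilized direction of [14], and for any modification of the Hessian. It also allows a separate relaxation parameter for each pair. A bound such as (R2) is imposed by the filter line search [18]. No centrality is required. Projected steps, second order corrections and restoration steps are covered only when they satisfy (R1).

**LEMMA 2.2 (Violation along the path).** *At every point on the path of an admissible run, $w_iy_i\le\theta$ for all $i$. If $h$ is affine, then also $\|h\|\le\theta$.*

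*Proof.* Consider $z^k+\alpha\,dz^k$ with $0\le\alpha\le\alpha^k$. If $dw_i^kdy_i^k\ge0$, the product $w_iy_i$ is convex in $\alpha$, and (R2) bounds it at both ends. Otherwise (R1) gives

$$w_iy_i+s_i=(1-\alpha)(w_i^ky_i^k+s_i^k)+\alpha\tau_i^k+\alpha^2dw_i^kdy_i^k\le\theta,$$

and $s_i\ge0$. The bound on $h$ follows from convexity of the norm. ∎

Our problems are built from piecewise linear functions of $(\mu,t)$.

**DEFINITION 2.3 (Circuit).** *A circuit is a list of units $G_i=(\ell_i)_+$ together with an output $g$. The argument $\ell_i$ is an affine function of $\mu,t,G_1,\dots,G_{i-1}$, and $g$ is an affine function of $\mu$, $t$ and the units. All coefficients are rational.*

*The circuit is regular if, on the half-axis $\{\mu\ge0,\ t=0\}$, no argument vanishes and $g\le0$. A piece is a line segment in the $(\mu,t)$ plane on which each argument is either nonnegative throughout or nonpositive throughout.*

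By induction, all arguments and units are affine on a piece.

Given a regular circuit and an integer $n\ge1$, append the units $r_0,F_1,\dots,F_n$ defined by

$$r_0=(2g-1)_+,\qquad F_j=(2r_{j-1}-1)_+,\qquad r_j:=2r_{j-1}-2F_j. \tag{2.2}$$

Thus $r_j=1-|2r_{j-1}-1|$. Where $g\le0$, all the new arguments are negative, so the extended circuit is also regular. Let $m$ be its number of units.

Let $Q$ be the least positive integer that is at least $\delta^{-1}$ times the sum of the absolute values of all coefficients with which units enter arguments. Put

$$R_i:=36\cdot2^n\,\theta\,Q^{m-i},\qquad U_i(\mu,t):=R_i\,\ell_i(\mu,t).$$

Since $R_i/R_j\le1/Q$ for $j<i$, we obtain

$$U=q+a\mu+bt+AU_+,\qquad A\text{ strictly lower triangular},\qquad\|A\|\le\delta. \tag{2.3}$$

The associated MPCC has a scalar variable $x$ and pairs $(w_i,y_i)$, $i=0,\dots,m$. Writing $\hat w=(w_1,\dots,w_m)$ and $\hat y=(y_1,\dots,y_m)$, it is

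$$\begin{array}{ll}\min&x\\ \text{s.t.}&2y_0-1=0\\ &\hat y-\hat w-q-ax-bw_0-A\hat y=0\\ &x\ge0,\qquad0\le w\perp y\ge0.\end{array} \tag{2.4}$$

It can be written down in time polynomial in $n$, $\log\theta$ and the size of the circuit. For $\kappa>0$, define the multipliers $\lambda(z,\kappa)$ by

$$\lambda_h=0,\quad\lambda_x=1,\quad\lambda_{cc}=\lambda_s=\kappa e,\quad\lambda_w=\kappa y,\quad\lambda_y=\kappa w. \tag{2.5}$$

They satisfy $\nabla_z\mathcal L=0$ at every $z$.

Recall that MPCC-LICQ means linear independence of the gradients of $h$ and of the active bounds. At a feasible point with $w+y>0$, the relaxed NLP is obtained by fixing the vanishing member of each pair at zero and dropping complementarity. Strong stationarity is stationarity for that NLP.

**PROPOSITION 2.4 (Regularity).** *Problem (2.4) has the following properties.*

(i) *Its feasible set is a half-line, on which $w+y>0$ and MPCC-LICQ hold. The only strongly stationary point is the endpoint $x=0$. There the bound on $x$ has multiplier 1, and the critical cone of the relaxed NLP is $\{0\}$.*

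(ii) *For all $\mu,t>0$, the barrier problem (1.2) has exactly one KKT point $z(\mu,t)$. It is the global minimizer, its multipliers are $\lambda(z,2\mu/t)$, and*

$$x=\mu,\qquad w_0=t,\qquad w_iy_i=s_i=t/2\quad(i=0,\dots,m).$$

*Proof.* (i) Feasibility forces $y_0=1/2$ and $w_0=0$. By triangularity, it then forces $\hat y=U(x,0)_+$ and $\hat w=(-U(x,0))_+$. By regularity, each $U_i(x,0)$ has a constant nonzero sign for $x\ge0$. Hence $w+y>0$, and the feasible point is an affine function of $x$.

Suppose a direction annihilates the gradients of $h$, of $x$, and of the vanishing member of each pair. Then it is zero, by induction on $i$. These are $2m+3$ gradients in $2m+3$ variables, so they are independent. The objective gradient is the gradient of $x$, and the remaining claims follow.

(ii) The Jacobian of $c$ has full row rank, as its columns for $(y_0,\hat w,s)$ show. So the KKT points are the critical points of the barrier objective on $\{c=0,\ z>0\}$, and their multipliers are unique.

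The map $(x,w,y)\mapsto(x,p)$, $p=Wy$, is a diffeomorphism from $\{h=0,\ (x,w,y)>0\}$ onto the positive orthant. Indeed, $w_0=2p_0$. Once the earlier pairs have determined $u_i=y_i-w_i$, we have $y_i=\frac12\big(u_i+\sqrt{u_i^2+4p_i}\big)$. In these coordinates the barrier objective is

$$x-\mu\ln x-\mu\sum_i\big(\ln p_i+\ln(t-p_i)\big).$$

This function is strictly convex, with minimizer $x=\mu$, $p=(t/2)e$. Substitution verifies the multipliers. ∎

The second order assumption of [14] is stated on a larger cone, which lets any variable with a zero multiplier leave its bound. In that literal form it fails for (2.4). It enters the local analysis only through [14, Lemma 2.6], whose conclusion holds here because the cone in that lemma contains no nonzero direction. Our proofs do not use that analysis.

The next lemma says that a nearly feasible point evaluates the circuit at $(x,w_0)$.

**LEMMA 2.5 (Evaluation of the circuit).** *Let $z\ge0$ satisfy $\|h\|\le\eta$ and $w_iy_i\le p$ for $i\ge1$, and let $U=U(x,w_0)$. Then*

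$$\|\hat y-\hat w-U\|\le\delta\|\hat y-U_+\|+\eta,\qquad\|\hat y-U_+\|\le\frac{\sqrt p+\eta}{1-\delta}.$$

*Proof.* The first inequality follows by subtracting (2.3) from the second constraint in (2.4). Next, $y_i=(y_i-w_i)_++\min(w_i,y_i)$ and $\min(w_i,y_i)\le\sqrt p$. Hence $\|\hat y-U_+\|\le\sqrt p+\|\hat y-\hat w-U\|$, which gives the second. ∎

## 3. Algorithm.

The coefficients $a$ and $b$ in (2.4) are large, so small errors in $x$ and $w_0$ would matter. The following lemma shows that Newton's method makes no such errors.

**LEMMA 3.1 (Invariance).** *Let $z>0$ satisfy $h=0$. Let $\mu,t>0$, $\kappa=2\mu/t$ and $\lambda=\lambda(z,\kappa)$. Then (2.1) has a unique solution. It satisfies $h(z+dz)=0$ and*

$$x+dx=\mu,\quad w_0+dw_0=t,\quad s+ds=\tfrac t2e,\quad Ydw+Wdy=\tfrac t2e-Wy. \tag{3.1}$$

*Moreover, $\lambda+\alpha\,d\lambda=\lambda(z+\alpha\,dz,\kappa)$ for every $\alpha$.*

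*Proof.* Eliminating $d\lambda_z$ leaves the matrix $\nabla_{zz}\mathcal L+Z^{-1}\Lambda_z$ in the first block. Its quadratic form is

$$\frac{dx^2}{x}+\kappa\sum_i\left(\frac{(y_idw_i+w_idy_i)^2}{w_iy_i}+\frac{ds_i^2}{s_i}\right).$$

Suppose this vanishes for a direction with $\nabla h^Tdz=0$. Then $dx=0$, $ds=0$ and $dy_0=dw_0=0$. Inductively, $dy_i=dw_i$ and $y_idw_i+w_idy_i=0$, so $dz=0$. The form is therefore positive definite on the null space of the Jacobian of $c$. That Jacobian has full row rank, so (2.1) is nonsingular.

The same recursion shows that $\nabla h^Tdz=0$ and the first, third and fourth equations of (3.1) determine a vector $dz$. The second equation follows from the fourth, because $y_0=1/2$ and $dy_0=0$.

Set $d\lambda_w=\kappa\,dy$ and $d\lambda_y=\kappa\,dw$, and set all other multiplier steps to zero. The first block row of (2.1) holds, since the only nonzero Hessian blocks are $\nabla_{wy}\mathcal L=\nabla_{yw}\mathcal L=\kappa I$. The linearization of $Wy+s=te$ is the sum of the last two equations of (3.1). In the third block row, the equation for $x$ is the first equation of (3.1). Since $\kappa t/2=\mu$, the equations for $w$ and for $y$ both reduce to the fourth, and those for $s$ reduce to the third. The last claim follows from (2.5). ∎

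Call $z>0$ *centered at $(\mu,t)$* if

$$h=0,\qquad x=\mu,\qquad w_0=t,\qquad s=\tfrac t2e,\qquad|\ln(2w_iy_i/t)|\le\delta\ \text{ for all }i.$$

Such a point satisfies

$$\mathrm{err}\big(z,\lambda(z,2\mu/t)\big)\le2\max(\mu,t),\qquad\|c(z;0)\|\le2t. \tag{3.2}$$

We fix a rational point $z^0$ centered at $(1,1)$. It is computed in polynomial time by the recursion in Proposition 2.4(ii). For each $i\ge1$, round the smaller member of the pair to a dyadic number with relative error at most $\delta/4$, and recover the larger member from the linear equation.

> **Algorithm N**
> Given $z^0$ and parameters $(\mu^k,t^k)$, $k\ge1$.
> **for** $k=0,1,\dots$ **do**
> &nbsp;&nbsp;&nbsp;&nbsp;Set $\lambda^k\leftarrow\lambda(z^k,2\mu^{k+1}/t^{k+1})$.
> &nbsp;&nbsp;&nbsp;&nbsp;Solve (2.1) at $(z^k,\lambda^k)$ with $(\mu,t)=(\mu^{k+1},t^{k+1})$.
> &nbsp;&nbsp;&nbsp;&nbsp;Set $(z^{k+1},\lambda^{k+1})\leftarrow(z^k,\lambda^k)+(dz,d\lambda)$.
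> **end for**

By Lemma 3.1, for $k\ge1$ the first instruction only multiplies $(\lambda_{cc},\lambda_s,\lambda_w,\lambda_y)$ by the factor by which $\mu/t$ has changed. If $t^k=\chi\mu^k$ for all $k\ge1$, it does nothing after the initialization. Algorithm N is then the plain primal-dual Newton method.

## 4. Iteration bounds.

Define

$$\vartheta_i(\mu,t):=\operatorname{arsinh}\frac{U_i(\mu,t)}{\sqrt{2t}},\qquad i=1,\dots,m.$$

A move from $(\mu,t)$ to $(\mu',t')$ is *short* if $\ln t$ and every $\vartheta_i$ change by at most $\delta$. We will use that arsinh is 1-Lipschitz, and that

$$|\operatorname{arsinh}(\sigma v)-\operatorname{arsinh}v|\le|\ln\sigma|\qquad(\sigma>0). \tag{4.1}$$

**LEMMA 4.1 (One step).** *Let $z$ be centered at $(\mu,t)$, and let the move to $(\mu',t')>0$ be short. Then the step of Algorithm N produces a point $z'$ centered at $(\mu',t')$.*

*Proof.* The proof has two parts.

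*(A) Locating a centered point.* Put $\gamma=\sqrt{t/2}$ and $\gamma_i=\sqrt{w_iy_i}$, so that $|\ln(\gamma_i/\gamma)|\le\delta/2$. For $i\ge1$, write $y_i=\gamma_i\exp(\phi_i)$ and $w_i=\gamma_i\exp(-\phi_i)$. Lemma 2.5 with $\eta=0$ gives

$$|2\gamma_i\sinh\phi_i-U_i|\le\frac{\delta}{1-\delta}\max_j\gamma_j\le2\delta\gamma_i.$$

Hence $|\phi_i-\operatorname{arsinh}(U_i/(2\gamma_i))|\le\delta$, and (4.1) gives $|\phi_i-\vartheta_i|\le3\delta/2$. Therefore

$$|\ln y_i-\ln\gamma-\vartheta_i|\le2\delta,\qquad|\ln w_i-\ln\gamma+\vartheta_i|\le2\delta. \tag{4.2}$$

The barrier solution $z^*=z(\mu',t')$ is centered at $(\mu',t')$, so (4.2) applies to it with those parameters. As the move is short, $|\ln(w_i^*/w_i)|$ and $|\ln(y_i^*/y_i)|$ are at most $5.5\delta$. Thus

$$|w_i^*-w_i|\le6\delta w_i,\qquad|y_i^*-y_i|\le6\delta y_i. \tag{4.3}$$

*(B) Estimating the Newton error.* By Lemma 3.1, $z'$ satisfies $h=0$ and agrees with $z^*$ in $x,w_0,y_0$ and $s$. Let $\Delta w=\hat w'-\hat w^*$ and $\Delta y=\hat y'-\hat y^*$. Then $\Delta y-\Delta w=A\Delta y$. From (3.1) and $w_i^*y_i^*=t'/2$,

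$$y_i\Delta w_i+w_i\Delta y_i=(w_i^*-w_i)(y_i^*-y_i)=:w_iy_i\pi_i,\qquad|\pi_i|\le36\delta^2.$$

Solving these two equations gives

$$\frac{\Delta y_i}{y_i}=\frac{w_i\pi_i+(A\Delta y)_i}{w_i+y_i},\qquad\frac{\Delta w_i}{w_i}=\frac{y_i\pi_i-(A\Delta y)_i}{w_i+y_i}. \tag{4.4}$$

Since $w_i+y_i\ge2\gamma_i$, the first formula yields

$$\|\Delta y\|\le18\delta^2\max_j\gamma_j+\delta\|\Delta y\|.$$

It follows that $\|A\Delta y\|\le19\delta^3\max_j\gamma_j\le\delta^2(w_i+y_i)$ for every $i$. Both ratios in (4.4) are then at most $37\delta^2$ in absolute value. By (4.3), the ratios $w_i'/w_i^*$ and $y_i'/y_i^*$ lie within $38\delta^2$ of 1. Hence $z'>0$ and $|\ln(2w_i'y_i'/t')|\le77\delta^2<\delta$. ∎

**THEOREM 4.2 (Upper bound).** *Let $\Sigma$ be a polygonal curve with rational vertices that ends at the origin and otherwise lies in $\{\mu>0,\ 0<t\le1\}$. Suppose that $g\le0$ on $\Sigma$, and that $\Sigma$ consists of $N$ pieces of the original circuit. Let $L$ be the total bit size of (2.4) and of the vertices, and let $\varepsilon\in(0,1)$.*

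*Started at a point centered at the first vertex, and with suitable parameters taken in order along $\Sigma$, Algorithm N reaches $\mathrm{err}\le\varepsilon$ in*

$$\mathcal O\big(mN(L+\ln(1/\varepsilon))\big)$$

*steps. The run is admissible.*

*Proof.* Because $g\le0$, the pieces of $\Sigma$ are also pieces of the extended circuit. Truncate the last segment at its first point with $2\max(\mu,t)\le\varepsilon$. On the remaining curve, $t\ge\varepsilon2^{-\mathcal O(L)}$, and (2.3) gives $\|U\|\le2^{\mathcal O(L)}$. So $|\ln t|$ and all $|\vartheta_i|$ are $\mathcal O(L+\ln(1/\varepsilon))$.

On a piece, $t$ and $U_i$ are affine in arc length. The derivative of $U_i/\sqrt t$ has the sign of the affine function $\dot U_it-U_i\dot t/2$. Thus $\vartheta_i$ has at most two monotone parts on the piece, and $\ln t$ has one.

The sum of the total variations of $\ln t,\vartheta_1,\dots,\vartheta_m$ is therefore $\mathcal O(mN(L+\ln(1/\varepsilon)))$. Cut the curve into arcs on which this sum is at most $\delta$. Each arc gives a short move. Lemma 4.1 and (3.2) complete the proof. ∎

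**THEOREM 4.3 (Lower bound).** *Suppose the path of an admissible run for (2.4) contains a point with $g(x,w_0)\le0$ and a point with $g(x,w_0)\ge1$. Then the run has at least $2^n$ steps.*

*Proof.* By (2.2), $r_n=2^nr_0-\sum_j2^{n-j+1}F_j$. So $r_n=\sum_i\rho_iG_i$ with $\sum_i|\rho_i|\le3\cdot2^n$. Define the linear function $\psi(z)=\sum_i\rho_iy_i/R_i$. By Lemmas 2.2 and 2.5, $\|\hat y-U(x,w_0)_+\|\le3\theta$ on the whole path. Hence

$$|\psi(z)-r_n(x,w_0)|\le\frac{3\cdot2^n\cdot3\theta}{36\cdot2^n\theta}=\frac14.$$

Traverse the path from the first of the two given points to the second, backwards if necessary. The continuous function $r_0(x,w_0)$ goes from $0$ to at least $1$. Consider the successive points at which it first equals $k2^{-n}$, for $k=0,\dots,2^n$.

At these points the iterated tent map gives $r_n=0$ for even $k$ and $r_n=1$ for odd $k$. So $\psi$ is alternately at most $1/4$ and at least $3/4$. Each of these $2^n$ alternating rises and falls contains part of a segment on which $\psi$ has a slope of the corresponding sign. The segments occur in order and their slopes alternate in sign, so they are distinct. ∎

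Each unit at most doubles the number of pieces on a line segment. The count in Theorem 4.2 therefore also shows that any ray $t=\chi\mu$ can be followed in $2^m$ times a polynomial number of steps. The lower bounds below thus express slowness, not failure of convergence.

## 5. Choice of the parameters.

### 5.1. Choosing the ratio.

Let $\Phi$ be a Boolean formula in conjunctive normal form, with $\nu$ variables and at most three literals per clause. Let $|\Phi|$ be its number of variables plus clauses.

**THEOREM 5.1 (Ratios encode assignments).** *Given $\Phi$, $n$ and $\theta$, one can construct a problem (2.4) with $m=n+|\Phi|+3$ and the following properties. The construction time and the bit size $L$ are polynomial in $|\Phi|$, $n$ and $\log\theta$.*

(i) *If $\Phi$ is satisfiable, there is a rational $\chi\in(1,2)$ for which the following holds for every $\varepsilon\in(0,1)$. Full Newton steps (2.1) from $(z^0,\lambda(z^0,2/\chi))$, with $t^k=\chi\mu^k$ and suitable $1=t^1>t^2>\cdots$, form an admissible run that reaches $\mathrm{err}\le\varepsilon$ in $\mathcal O(m^2(L+\ln(1/\varepsilon)))$ steps.*

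(ii) *Suppose an admissible run from $z^0$ reaches $\|c(z;0)\|\le1/10$ in fewer than $2^n$ steps. Then its path has a point with $w_0=1/2$, and evaluating the circuit at $(x,1/2)$ for any such point yields a satisfying assignment of $\Phi$.*

*Proof.* We divide the proof into four parts.

*(A) The circuit.* Let $K=2^{\nu+1}10^{\nu+1}$, and put

$$\beta=\frac1{4K}+2000\,(2t-1)_+,\qquad\zeta_0=(2t-2\mu-\beta)_+.$$

For $j=1,\dots,\nu$, put

$$v_j=2\zeta_{j-1}-t,\qquad P_j=(v_j-10^j\beta)_+,\qquad\zeta_j=2\zeta_{j-1}-2P_j.$$

Give the $j$-th variable the weight $P_j$, and give its negation the weight $P_j-v_j$. Let $V_l$ be the sum of the weights of the literals in clause $l$. Put

$$C_l=(t-2^{\nu+1}V_l-K\beta)_+,\qquad g=4\sum_lC_l.$$

The units are $(2t-1)_+$, $\zeta_0$, the $P_j$ and the $C_l$. On the half-axis, all $\zeta_j$ and $v_j$ vanish and all arguments are negative. So the circuit is regular.

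Now let $t=1$ and $\mu\in[1/2,1]$. Then $\beta>2000$, $\zeta_j=0$, $v_j=-1$, $P_j=0$ and $C_l=0$. In particular, $g(1,1)=0$. The only argument that depends on $\mu$ is that of $\zeta_0$, and it lies in $[-\beta,1-\beta]$. By (4.1), the move from $(1,1)$ to $(\mu,1)$ is short.

*(B) Proof of (ii).* At the end of the run, $y_0\ge0.45$ and $w_0y_0\le0.1$, so $w_0<1/2$. At the start, $w_0=1$. Hence the path has a point with $w_0=1/2$. By Theorem 4.3, $g(x,1/2)<1$ at every such point.

Declare variable $j$ true when $v_j(x,1/2)>0$. A false positive literal has $v_j\le0$ and weight $P_j=0$. A false negative literal has $v_j>0$ and weight $P_j-v_j\le0$. A false clause would thus have $V_l\le0$. Since $K\beta=1/4$ at $t=1/2$, this would give $C_l\ge1/4$ and $g\ge1$. So every clause is true.

*(C) Selecting the ratio.* Take a satisfying assignment. Set $\xi_\nu=1/2$ and, for $j=\nu,\dots,1$,

$$\xi_{j-1}=\tfrac12\big(1\pm(1-\xi_j)\big),$$

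with the plus sign when variable $j$ is true. Each $\xi_j$ lies in $(0,1)$ and is a multiple of $2^{j-\nu-1}$. Let $\chi=2/(2-\xi_0)$. This number lies in $(1,2)$ and has $\mathcal O(\nu)$ bits.

On the ray $t=\chi\mu$ we have $2t-2\mu=\xi_0t$. After division by $t$, the quantities $\zeta_j,v_j,P_j,V_l,C_l$ depend only on $\omega=\beta/t$. For the rest of the proof we use the same letters for these functions of $\omega\ge0$.

At $\omega=0$, induction gives $\zeta_j=\xi_j$ and $v_j=\pm(1-\xi_j)$. All weights are then nonnegative, and true literals have weight at least $2^{-\nu}$. So the argument of every $C_l$ is at most $-1$ at $\omega=0$.

*(D) Counting pieces on the ray.* We have $\zeta_0=(\xi_0-\omega)_+$ and

$$\zeta_j=\min\big(2\zeta_{j-1},\ 2+2\cdot10^j\omega-2\zeta_{j-1}\big).$$

By induction, $\zeta_j$ is Lipschitz in $\omega$ with constant $3\cdot10^j$. So $v_j$ is Lipschitz with constant $0.6\cdot10^j$, and the argument $v_j-10^j\omega$ of $P_j$ is strictly decreasing in $\omega$. The argument of $\zeta_0$ is also strictly decreasing.

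Every weight is Lipschitz with constant $2.2\cdot10^\nu$. So $2^{\nu+1}V_l$ has Lipschitz constant less than $K$, and the argument of $C_l$ is decreasing. By (C) it is always negative. Thus $g=0$ on the ray.

Finally, $\omega$ is a strictly monotone function of $t$ on each of $(0,1/2]$ and $[1/2,1]$. The arguments of $\zeta_0,P_1,\dots,P_\nu$ therefore vanish at most twice each. The segment from $(1/\chi,1)$ to the origin has at most $2\nu+4$ pieces.

By (A) and Lemma 4.1, the first step produces a point centered at $(1/\chi,1)$. Theorem 4.2 now gives the bound in (i). The ratio is constant, so Algorithm N is Newton's method. ∎

**COROLLARY 5.2 (Hardness).** *Fix $\theta$, and consider the problems of Theorem 5.1 with $n=|\Phi|$, so that $2^n=2^{(m-3)/2}$. Say that a run terminates when $\|c(z;0)\|\le1/10$.*

*It is NP-hard to distinguish problems that have a ratio as in Theorem 5.1(i) from problems on which every admissible run from $z^0$ needs at least $2^n$ steps to terminate. Moreover, unless P = NP, no polynomial time algorithm computes either of the following for all problems of the first kind:*

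(a) *a terminating admissible run from $z^0$ with rational iterates;*

(b) *a rational $\chi>0$ for which some admissible run of full Newton steps from $(z^0,\lambda(z^0,2/\chi))$, with $t^1=1$ and $t^k=\chi\mu^k$, terminates in fewer than $2^n$ steps.*

*Proof.* By Theorem 5.1, the two kinds of problem correspond to satisfiable and unsatisfiable formulas.

A run computed in polynomial time has fewer than $2^n$ steps once $|\Phi|$ is large. In case (a), we find a point of its path with $w_0=1/2$ by linear interpolation. In case (b), Lemma 3.1 keeps $(x,w_0)$ on the ray after the first step, so that point has $x=1/(2\chi)$. In both cases Theorem 5.1(ii) yields a satisfying assignment. Running the algorithm for its polynomial time bound and checking this assignment would decide satisfiability. ∎

Part (a) places no restriction on how directions, step lengths or parameters are selected, beyond admissibility. Unless P = NP, no efficient adaptive rule in this class comes within a polynomial factor of the best fixed ratio.

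### 5.2. Prescribing the schedule.

We now show, without complexity assumptions, that the best fixed ratio can itself be far from optimal.

A *staircase* is a curve from $(1,1)$ to a point $(\mu_*,t_*)>0$. It consists of axis-parallel segments with rational vertices and lies in $\{\mu>0,\ t_*\le t\le1\}$. It need not be monotone. Its *completion* adds the segment from $(\mu_*,t_*)$ to the origin.

**THEOREM 5.3 (Prescribed schedule).** *Given a staircase with $J$ segments, $n$ and $\theta$, one can construct a problem (2.4) with $m=n+5J+3$ and the following properties. The construction time is polynomial in $n$, $\log\theta$ and the size of the staircase.*

(i) *Along the completion, Algorithm N generates an admissible run from $z^0$ that reaches $\mathrm{err}\le\varepsilon$ in $\mathcal O(mJ^2(L+\ln(1/\varepsilon)))$ steps, with $L$ and $\varepsilon$ as in Theorem 4.2.*

(ii) *Suppose an admissible run, from any starting point, has fewer than $2^n$ steps and reaches $w_0\le t_*$. Then at every point of its path with $w_0\ge2t_*$, the pair $(x,w_0)$ differs from some point of the staircase by a factor less than 2 in each coordinate.*

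*Proof.* Write segment $j$ as $[\mu_j^-,\mu_j^+]\times[t_j^-,t_j^+]$, and let $K=2\max_j\mu_j^+$. Put

$$T=(2t/t_*-1)_+,\qquad\tilde\mu=KT-\big(K(2t/t_*-1)-\mu\big)_+.$$

For $\mu\ge0$ we have $\tilde\mu=\min(\mu,KT)$. Next put

$$D_j=\Big(1-\frac{\tilde\mu}{\mu_j^-}\Big)_++\Big(\frac{\tilde\mu}{\mu_j^+}-1\Big)_++\Big(1-\frac t{t_j^-}\Big)_++\Big(\frac t{t_j^+}-1\Big)_+,$$

$$E_j=(1-2D_j)_+,\qquad g=\frac t{t_*}-1-\frac1{t_*}\sum_jE_j.$$

We have $g\le0$ whenever $t\le t_*$. On the half-axis, the first two arguments are $-1$ and $-K-\mu$. The five arguments belonging to segment $j$ are $1,-1,1,-1,-3$. So the circuit is regular.

On segment $j$ we have $T\ge1$, $\tilde\mu=\mu$ and $E_j=1$, and hence $g\le0$. Each argument depends, directly or indirectly, on at most six units. So any line segment splits into $\mathcal O(J)$ pieces, and the completion has $\mathcal O(J^2)$ pieces. Theorem 4.2 gives (i).

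Now let $\mu\ge0$ and $t\ge2t_*$. Suppose $(\mu,t)$ lies in none of the open boxes

$$(\mu_j^-/2,\ 2\mu_j^+)\times(t_j^-/2,\ 2t_j^+).$$

Since $KT\ge K$, the same is true of $(\tilde\mu,t)$. Then every $D_j\ge1/2$, every $E_j=0$, and $g\ge1$. Theorem 4.3 gives (ii). ∎

**COROLLARY 5.4 (Every ratio is slow).** *Take the staircase from $(1,1)$ straight to $(1,1/8)$, so that Algorithm N needs $\mathcal O(n(L+\ln(1/\varepsilon)))$ steps. Let $\chi>0$ be arbitrary.*

*Consider Newton's method (2.1) with $t^k=\chi\mu^k$, any $\mu^k>0$, and any common primal-dual step lengths that keep $z>0$. Start it at the primal-dual solution of a barrier problem with $t=\chi\mu\ge1$. If the run is admissible, it needs at least $2^n$ steps to reach $\|c(z;0)\|\le1/16$.*

*Proof.* By Proposition 2.4(ii) and Lemma 3.1, $w_0=\chi x$ and $y_0=1/2$ along the whole path. The path ends with $w_0\le1/8$. It therefore contains points with $(x,w_0)=(1/\chi,1)$ and $(x,w_0)=(1/(4\chi),1/4)$. Their first coordinates cannot both lie in $(1/2,2)$. Now apply Theorem 5.3(ii). ∎

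For other schedules we use a weak notion of path following. Let $\Gamma\ge1$ be an integer. A run *follows a curve to within $\Gamma$* if, for each point $(\mu,t)$ of the curve, some point of its path has $x/\mu$ and $w_0/t$ in $[1/\Gamma,\Gamma]$.

For example, suppose a method solves a sequence of barrier problems to within a componentwise factor $\Gamma_1$. Suppose also that every point of the curve is within a factor $\Gamma_2$ of the parameters of one of them. Then the run follows the curve to within any $\Gamma\ge\Gamma_1\Gamma_2$.

**COROLLARY 5.5 (Power laws and monotone schedules).** *For each $\Gamma$ there are two staircases with the following properties. For the corresponding problem of Theorem 5.3, consider an admissible run that follows, to within $\Gamma$, a continuous curve in the positive quadrant from $t=1$ to $t=t_*/\Gamma$.*

(i) *On the first staircase, both parameters are nonincreasing. If the curve is a power law $t=\chi\mu^\sigma$, with any $\chi,\sigma>0$, the run has at least $2^n$ steps.*

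(ii) *For the second staircase, the run has at least $2^n$ steps whenever $t$ is nonincreasing along the curve.*

*On both problems, Algorithm N along the completed staircase needs $\mathcal O(n(L+\ln(1/\varepsilon)))$ steps.*

*Proof.* Use the coordinates $(\log\mu,\log t)$, with logarithms to the base $(2\Gamma)^4$. Suppose the run has fewer than $2^n$ steps. It reaches $w_0\le t_*$. By Theorem 5.3(ii), every point of the curve with $\log t\ge\log t_*+1/4$ is then at distance less than $1/4$ from the staircase.

(i) Take the vertices $(0,0),(0,-1),(-1,-1),(-1,-2)$. At $\log t=0$ and at $\log t=-3/4$, the curve must have $|\log\mu|<1/4$. On a power law, $\log\mu$ is affine in $\log t$. So $\log\mu>-3/4$ at $\log t=-3/2$. That point is at distance more than $1/4$ from the staircase, a contradiction.

(ii) Take the vertices $(0,0),(0,-2),(-1,-2),(-1,-1),(-2,-1),(-2,-3)$. The curve has $\log\mu>-1/4$ at $\log t=0$, and $\log\mu<-7/4$ at $\log t=-5/2$. In between it passes $\log\mu=-1/2$, where necessarily $\log t<-7/4$. It later passes $\log\mu=-3/2$, where necessarily $\log t>-5/4$. So $t$ increases, a contradiction.

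The upper bounds are Theorem 5.3(i). ∎

## 6. Conclusions.

Every positive ratio $t/\mu$ gives the same local order of convergence in [14]. Within the class of admissible runs, this has no polynomial global counterpart, even when the feasible set is a half-line and every barrier problem has a unique KKT point. A good ratio may not exist although a good schedule does. When a good ratio exists, finding it is NP-hard. Independent and nonmonotone updates, such as those allowed in [13], can save an exponential factor. Unless P = NP, however, no polynomial time rule finds a short run whenever one exists.

These are worst case statements. The examples are deliberately ill scaled, with coefficients of polynomial bit size but exponential magnitude. A presolve that fixes $w_0=0$ would remove their difficulty. The lower bounds also leave open what can be gained from steps that violate (R1), such as the projected step in the local algorithm of [14], or from allowing the constraint violation to grow without a preset bound.
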